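# SUPERLINEAR CONVERGENCE OF COMBINED SELF-SCALING AND MODIFIED QUASI-NEWTON METHODS UP TO A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined class of self-scaling and modified quasi-Newton methods of Al-Baali and Khalfan is analysed under the Wolfe conditions. Superlinear convergence of its practical members was known only under a summability condition on the scaling factors, whose validity was left open. It is shown that this condition holds automatically for uniformly convex functions whose Hessian is Hölder continuous at the solution. For such functions, if the unit step is tried first, determinant-based scaling gives global and q-superlinear convergence for all updating parameters in $[0,(n-1)/(n-2)]$. This interval includes the DFP update, and safeguarded modifications of the gradient difference are allowed. For the plain determinant scaling, with $n\ge3$ and arbitrary Wolfe constants and steps, the upper limit is sharp, even on a quadratic. An explicit linear rate is also obtained for a scaled DFP method on uniformly convex functions.

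**Key words.** Unconstrained optimization, Broyden family, self-scaling, damped updates, superlinear convergence.

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction

We study line search methods for the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $n\ge2$ and $f$ is twice continuously differentiable, with gradient $g$ and Hessian $G$. From a point $x_1$ and a symmetric positive definite matrix $B_1$, these methods generate

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k.\tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the steplength satisfies the Wolfe conditions

$$f_k-f_{k+1}\ge-\sigma_0g_k^Ts_k,\qquad y_k^Ts_k\ge-(1-\sigma_1)g_k^Ts_k,\tag{1.3}$$

where $0<\sigma_0<1/2$ and $\sigma_0<\sigma_1<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le\sigma_1|g_k^Ts_k|$.

Al-Baali and Khalfan (2009), referred to below as AK, proposed the update

$$B_{k+1}=\tau_k\Big(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\theta_k\widehat w_k\widehat w_k^T\Big)+\frac{\widehat y_k\widehat y_k^T}{\widehat y_k^Ts_k},\qquad \widehat w_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{\widehat y_k}{\widehat y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big),\tag{1.4}$$

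in which $\widehat y_k$ is a modification of $y_k$. For $\widehat y_k=y_k$ and $\tau_k=1$, the values $\theta_k=0$ and $\theta_k=1$ give the BFGS and DFP updates.

For the moment let $\widehat y_k=y_k$, and put

$$\rho_k=\frac1{b_k}=\frac{y_k^Ts_k}{s_k^TB_ks_k},\qquad h_k=\frac{y_k^TB_k^{-1}y_k}{y_k^Ts_k},\qquad a_k=b_kh_k-1\ge0.\tag{1.5}$$

For $\theta_k\in[0,1]$, the main practical scaling rules of Al-Baali and Khalfan (2005, 2009) have the form

$$\tau_k=\frac{\chi_k}{(1+\theta_ka_k)^{1/(n-1)}},\qquad \min(1,\rho_k)\le\chi_k\le1.\tag{1.6}$$

Rules of this type are now used to train physics-informed neural networks (Urbán, Stefanou and Pons, 2025; Bioli and Mendibe Abarrategi, 2026).

Building on Byrd, Nocedal and Yuan (1987), Byrd, Liu and Nocedal (1992) and Al-Baali (1998), Theorem 3.3 of AK gives R-linear convergence on uniformly convex functions when

$$-(1-\nu_1)/a_k\le\theta_k\le\nu_2,\qquad\theta_k\tau_k\le1-\nu_3,\qquad\nu_4\le\tau_k\le1,\tag{1.7}$$

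for positive constants $\nu_i$. Theorem 3.4 of AK gives superlinear convergence under a further hypothesis. For $\chi_k=\min(1,\rho_k)$, that hypothesis reads

$$\sum_k\ln\min\Big(1,\frac{y_k^Ts_k}{s_k^TB_ks_k}\Big)>-\infty,\tag{1.8}$$

and AK leave its validity as an open problem. The question matters because the closely related choice $\tau_k=\rho_k$ can prevent superlinear convergence with unit steps (Nocedal and Yuan, 1993). Moreover, (1.7) excludes rule (1.6) with a fixed $\theta_k\ge1$ whenever $\tau_k\to1$.

Among later results, Al-Baali (2014) uses damping to enforce convergence of unscaled Broyden methods. Rodomanov and Nesterov (2021) give local superlinear rates for the unscaled convex class, and Jin, Jiang and Mokhtari (2024) give global rates for BFGS with Wolfe steps. Liu et al. (2026) show that unscaled DFP can fail under the strong Wolfe conditions on uniformly convex functions with Hölder continuous Hessians. None of these results applies to rule (1.6) in general.

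We prove the following for uniformly convex functions whose Hessian is Hölder continuous at the solution.

- Condition (1.8) holds throughout a class wider than (1.7), with no upper bound on $\theta_k$ and no fixed lower bound on $\tau_k$ (Theorem 3.5).
- If the unit step is tried first, every rule (1.6) converges globally and q-superlinearly, with error $O((C/k)^{k/2})$, provided that $\theta_k\ge0$ and $(n-2)\theta_k\le n-1$. The same holds for the safeguarded modifications of Section 2 (Theorem 4.1).
- For $\chi_k=1$, $n\ge3$ and fixed $\theta\ge0$, convergence for all Wolfe constants and steps holds if and only if $\theta\le(n-1)/(n-2)$ (Theorems 4.1 and 5.1).

Convergence of a subsequence of the gradients to zero needs only convexity, a bounded Hessian and a lower bound on $f$. We also show that Theorem 3.4 of AK, as stated, fails for damped updates, and we identify the correct bound on the updating parameter.

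Section 2 describes the modifications of $y_k$, and Section 3 contains the general convergence theory. Section 4 applies it to the practical rules and gives an explicit complexity bound. Section 5 presents the counterexamples, and Section 6 concludes.

## 2. Gradient Difference Modifications

We allow the two modifications analysed in AK, separately or together. The first, due to Zhang, Deng and Chen (1999) and Zhang and Xu (2001), is based on

$$t_k=3\big[2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k\big]=3\int_0^1(2t-1)\,s_k^TG(x_k+ts_k)s_k\,dt.\tag{2.1}$$

We replace $y_k$ by

$$z_k=\gamma_ky_k,\qquad\gamma_k>0,\qquad|\gamma_k-1|\le|t_k|/y_k^Ts_k.\tag{2.2}$$

This includes $\gamma_k=1$, and also $\gamma_k=1+t_k/y_k^Ts_k$ with either safeguard used in AK. If $f$ is convex along the step, (2.1) gives $|t_k|\le3y_k^Ts_k$, so $\gamma_k\le4$.

The second modification is the damping of Powell (1978),

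$$\widehat y_k=\varphi_kz_k+(1-\varphi_k)B_ks_k,\qquad0<\varphi_k\le1.\tag{2.3}$$

From now on, $\rho_k$, $b_k$ and $h_k$ are defined by (1.5) with $z_k$ in place of $y_k$. This does not change $a_k$. We omit the index $k$ when only one iteration is involved. Let

$$q=s^TBs,\qquad u=\frac{\sqrt q\,z}{z^Ts},\qquad w=u-\frac{Bs}{\sqrt q},$$

$$r=\frac{\widehat y^Ts}{q}=\varphi\rho+1-\varphi,\qquad\mu=\frac{\varphi\rho}{r},\qquad\omega=\varphi+\mu-\varphi\mu.$$

Then $w^Ts=0$, $w^TB^{-1}w=a$ and $\widehat w=\mu w$. Without damping, $\varphi=\mu=\omega=1$.

The number $r$ lies between $1$ and $\rho$, and $1/r=1-\mu(1-b)$. Since also $\max(\varphi,\mu)\le\omega\le\varphi+\mu$, we have

$$\begin{aligned}&b\ge1:&&\varphi\ge\mu,\quad\varphi\ge\omega/2,\quad r\ge1/b;\\&b\le1:&&\mu\ge\varphi,\quad\mu\ge\omega/2,\quad\ln r\ge\mu(1-b)+\tfrac12\mu^2(1-b)^2.\end{aligned}\tag{2.4}$$

We shall assume that $\omega_k$ is bounded away from zero. This holds for the damping rule of AK, which takes the largest $\varphi\in(0,1]$ such that $1-\sigma_2\le r\le1+\sigma_3$. Indeed, that rule gives $\varphi\ge\sigma_2$ for $\rho\le1$, and $\mu\ge\sigma_3/(1+\sigma_3)$ for $\rho\ge1$.

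## 3. Combining Methods

The methods under consideration are as follows.

**Algorithm 3.1**

*Step 0.* Choose $x_1$ and a symmetric positive definite $B_1$, and set $k=1$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $x_{k+1}$ satisfying (1.2) and (1.3).

*Step 3.* Form $\widehat y_k$ by (2.2) and (2.3), and choose $\theta_k$ and $\tau_k$.

*Step 4.* Compute $B_{k+1}$ by (1.4), increase $k$ by one, and return to Step 1.

We assume throughout that the algorithm does not stop. Define

$$\beta_k=1+\theta_k\mu_k^2a_k,\qquad\delta_k=\tau_k^{n-1}\beta_k.$$

Our conditions on the parameters are that, for some $\nu\in(0,1]$ and all $k$,

$$\gamma_k\ge\nu,\qquad\omega_k\ge\nu,\qquad0<\tau_k\le1,\qquad\beta_k>0,\tag{3.1}$$

$$\tau_k\beta_k\le1+\omega_ka_k-\nu a_k\min(1,a_k),\tag{3.2}$$

$$\ln(r_k\delta_k)\ge\nu-\sqrt{b_k}/\nu.\tag{3.3}$$

Each condition remains true when $\nu$ is decreased.

Suppose that $\gamma_k$ and $\varphi_k$ are bounded away from zero and that $f$ is convex. Then (1.7) implies (3.1)–(3.3). To see this, take $\nu_1,\nu_3\le1$. We have $\beta\ge\nu_1$ and $\tau\beta\le1+(1-\nu_3)\omega a$. Also $r\delta\ge c/b$ for a constant $c>0$, and the minimum of $\ln(c/b)+\sqrt b/\nu$ over $b>0$ tends to infinity as $\nu\to0$.

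The analysis rests on a comparison with the DFP update. Let $S=B-Bss^TB/q$ and

$$B^{D}=S+ww^T+\frac{zz^T}{z^Ts}=P^TBP+\frac{zz^T}{z^Ts},\qquad P=I-\frac{sz^T}{z^Ts}.$$

We write $\preceq$ for the positive semidefinite order.

**Lemma 3.1.** *Let $B_k$ be positive definite and $z_k^Ts_k>0$. Then $ww^T\preceq aS$, and*

$$\det B_{k+1}=r\delta\det B_k,\tag{3.4}$$

$$B_{k+1}=(1-\varphi)B_k+\varphi B^D-R,\qquad R=(1-\tau)S+(\omega-\tau\theta\mu^2)ww^T.\tag{3.5}$$

*If (3.1) and (3.2) hold, then $B_{k+1}$ is positive definite and $R\succeq\nu\min(1,a)ww^T$.*

*Proof.* The updates are covariant under linear changes of variables. They are also unaffected when $s$, $z$ and $\widehat y$ are multiplied by a common positive factor. We may therefore take $B=I$ and $\|s\|=1$.

Then $S=I-ss^T$, $w\perp s$ and $\|w\|^2=a$, which gives $ww^T\preceq aS$. Moreover, $z=\rho(s+w)$ and $\widehat y=r(s+\mu w)$, so

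$$B_{k+1}=\tau(S+\theta\mu^2ww^T)+r(s+\mu w)(s+\mu w)^T.$$

The Schur complement of the entry $s^TB_{k+1}s=r$ is $\tau(I+\theta\mu^2ww^T)$, acting on $s^\perp$. Its eigenvalues are $\tau\beta$ and, $n-2$ times, $\tau$. This proves (3.4) and positive definiteness.

Next,

$$(1-\varphi)B+\varphi B^D=S+(1-\varphi)ss^T+\varphi ww^T+\varphi\rho(s+w)(s+w)^T.$$

Subtract $B_{k+1}$. The terms involving $s$ cancel, because $r=1-\varphi+\varphi\rho$ and $r\mu=\varphi\rho$. Since $\varphi+\varphi\rho-r\mu^2=\omega$, we obtain (3.5).

If $a=0$, then $w=0$ and $R=(1-\tau)S\succeq0$. If $a>0$, then $S\succeq ww^T/a$ gives $R\succeq a^{-1}(1+\omega a-\tau\beta)ww^T$, and (3.2) applies. ∎

**Assumption 3.2.**

(a) *The function $f$ is twice continuously differentiable, and $f_*=\inf f$ is finite. The set $\Omega=\{x:f(x)\le f_1\}$ is convex, and $0\preceq G(x)\preceq MI$ on $\Omega$.*

(b) *For some $m>0$, $G(x)\succeq mI$ on $\Omega$. For some $L$ and $p\in(0,1]$, $\|G(x)-G_*\|\le L\|x-x_*\|^p$ near the minimizer $x_*$, where $G_*=G(x_*)$.*

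Below, $c$ and $C$ denote positive constants independent of $k$. Put

$$T=\operatorname{trace}B,\qquad X=\frac{\|Bs\|^2}{q},\qquad Y=\frac{\|z\|^2}{z^Ts},\qquad\pi=\frac bX,\qquad\sigma=\sigma_0(1-\sigma_1).$$

Part (a) gives $\|y\|^2\le My^Ts$, so $Y\le\gamma M\le4M$. Since $Bs=-\alpha g$, conditions (1.3) give

$$f_k-f_{k+1}\ge\sigma\frac{(g_k^Ts_k)^2}{y_k^Ts_k}=\sigma\gamma_k\pi_k\|g_k\|^2.\tag{3.6}$$

The next lemma uses the trace and determinant technique of Powell (1976). The usual trace reduction of order $X$ is not available under (3.2), but a reduction of order $X^2/T$ is enough.

**Lemma 3.3.** *Let Assumption 3.2(a) and (3.1)–(3.3) hold. Suppose that numbers $\zeta_k\ge0$ satisfy*

$$|u_k^Tw_k|\le\zeta_k\sqrt{b_k}\,\|w_k\|,\qquad\sum_k\zeta_k^2\pi_k<\infty.$$

*Then, for all large $k$,*

$$\sum_{j\le k}\sqrt{b_j}\ge ck,\qquad\sum_{j\le k}\pi_j\ge c\sqrt k.\tag{3.7}$$

*Proof.* We have $\|u\|^2=bY$ and $X=\|u-w\|^2$. Hence

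$$\operatorname{trace}B^D=T-X+\|w\|^2+Y=T+(1-b)Y+2u^Tw.$$

By (2.4), $\varphi(1-b)Y\le8M-\nu bY/2$, whether $b\ge1$ or $b\le1$. Also $\|w\|^2\le aT$, because $ww^T\preceq aB$. Lemma 3.1 therefore gives

$$T_{k+1}\le T+8M+2\zeta\sqrt b\,\|w\|-\frac\nu2bY-\nu\min\Big(1,\frac{\|w\|^2}T\Big)\|w\|^2.$$

Let $V=bY+\|w\|^2$ and $U=V\min(1,V/T)$. One of $bY$ and $\|w\|^2$ is at least $V/2$, so the last two terms contribute at most $-\nu U/4$.

Since $X\le\min(2V,T)$, we have $XV\le2TU$ and $U\ge X^2/(4T)$. Using $b=\pi X$,

$$2\zeta\sqrt b\,\|w\|\le2\zeta\sqrt{2\pi TU}\le\frac\nu8U+\frac{16}\nu\zeta^2\pi T.$$

It follows that

$$T_{k+1}\le\Big(1+\frac{16}\nu\zeta_k^2\pi_k\Big)T_k+8M-\frac\nu{32}\frac{X_k^2}{T_k}.\tag{3.8}$$

The product of the factors in parentheses converges. Dividing by its partial products and summing yields $T_k=O(k)$ and $\sum_{j\le k}X_j^2/T_j=O(k)$. By Cauchy's inequality, $\sum_{j\le k}X_j=O(k^{3/2})$.

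From (3.3) and (3.4),

$$\nu k-\frac1\nu\sum_{j\le k}\sqrt{b_j}\le\ln\frac{\det B_{k+1}}{\det B_1}\le n\ln T_{k+1}+C=o(k).$$

This is the first part of (3.7). The second follows from

$$\sum_{j\le k}\pi_j\ge\Big(\sum_{j\le k}\sqrt{b_j}\Big)^2\Big/\sum_{j\le k}X_j.\tag{3.9}$$

∎

**Theorem 3.4.** *Under Assumption 3.2(a) and (3.1)–(3.3), Algorithm 3.1 satisfies $\liminf\|g_k\|=0$. If $\Omega$ is bounded, then $f_k\to f_*$.*

*Proof.* If $\|g_k\|$ is bounded away from zero, (3.6) gives $\sum\pi_k<\infty$. Lemma 3.3 then applies with $\zeta_k=2\sqrt M$, and (3.7) is a contradiction. If $\Omega$ is bounded, convexity gives $f_k-f_*\le\|g_k\|\operatorname{diam}\Omega$, and $f_k$ is decreasing. ∎

We now prove (1.8). Fletcher (1970) showed that, for a quadratic function, convex class updates move the eigenvalues of $G^{-1}B_k$ towards one. We use a one-sided measure of this movement which scaling by $\tau_k\le1$ cannot increase. Write $t_+=\max(t,0)$.

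**Theorem 3.5.** *Under Assumption 3.2 and (3.1)–(3.3), the sequence $\{x_k\}$ converges R-linearly to $x_*$, the matrices $B_k$ are bounded, and*

$$\sum_k(b_k-1)_+<\infty,\qquad\sum_k|\gamma_k-1|<\infty.\tag{3.10}$$

*In particular, (1.8) holds.*

*Proof.* Change variables so that $G_*=I$. This preserves (3.1)–(3.3), and it preserves Assumption 3.2 with new constants. Because $G$ is bounded on $\Omega$, the Hölder bound extends to all of $\Omega$.

Let $e_k=f_k-f_*$ and $\varepsilon_k=e_k^{p/2}$. On the segment $[x_k,x_{k+1}]$ we have $\|x-x_*\|^2\le2e_k/m$, so $\|G(x)-I\|\le C\varepsilon_k$. Since $\int_0^1(2t-1)\,dt=0$, equation (2.1) gives $|t_k|\le C\varepsilon_k\|s_k\|^2$. Hence

$$|\gamma-1|\le C\varepsilon,\qquad\|z-s\|\le C\varepsilon\|s\|,\qquad z^Ts\ge\nu m\|s\|^2.\tag{3.11}$$

We first show that $\sum\varepsilon_k<\infty$. As $w^Ts=0$, we have $u^Tw=\sqrt q\,(z-s)^Tw/z^Ts$. Thus the first hypothesis of Lemma 3.3 holds with $\zeta_k=C\varepsilon_k$. From (3.6) and $\|g_k\|^2\ge2me_k$,

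$$e_k-e_{k+1}\ge c\,\pi_ke_k.\tag{3.12}$$

Consequently

$$\sum\zeta_k^2\pi_k\le C\sum e_k^{p-1}(e_k-e_{k+1})\le C\int_0^{e_1}t^{p-1}dt<\infty.$$

Now (3.7) and (3.12) give $e_{k+1}\le e_1\exp(-c\sqrt k)$ for large $k$. Therefore $\sum\varepsilon_k<\infty$, which also proves the second part of (3.10).

Let $\bar s=s/\|s\|$, $Q=I-\bar s\bar s^T$, $E=B-I$ and $\kappa=\bar s^TB\bar s$. By (3.11), $P=Q+O(\varepsilon)$ and $zz^T/z^Ts=\bar s\bar s^T+O(\varepsilon)$. Thus (3.5) becomes

$$E_{k+1}=(1-\varphi)E+\varphi QEQ-R+\Delta,\qquad\|\Delta\|\le C\varepsilon(1+\|B\|).\tag{3.13}$$

For symmetric $A$, let $N(A)$ be the sum of its positive eigenvalues, that is,

$$N(A)=\max\{\operatorname{trace}(FA):0\preceq F\preceq I\}.$$

This function is subadditive and positively homogeneous, and $N(-R)=0$. Let $F_0$ attain the maximum for $QEQ$. Using $QF_0Q$ and $QF_0Q+\bar s\bar s^T$ as trial matrices for $E$ shows that

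$$N(E)\ge N(QEQ)+(\kappa-1)_+.$$

Since $\|B\|\le1+N(E)$, equation (3.13) gives

$$N(E_{k+1})\le(1+C\varepsilon_k)N(E_k)+C\varepsilon_k-\varphi_k(\kappa_k-1)_+.$$

It follows that $\{B_k\}$ is bounded and $\sum\varphi_k(\kappa_k-1)_+<\infty$.

By (3.11), $b_k=\kappa_k+O(\varepsilon_k)$. By (2.4), $\varphi_k\ge\nu/2$ whenever $b_k\ge1$. This proves (3.10). Condition (1.8) follows, because its $k$th term is

$$-(\ln\gamma_kb_k)_+\ge-(b_k-1)_+-|\gamma_k-1|.$$

Finally, $X_k\le\|B_k\|$ is bounded. Hence (3.9) and the first part of (3.7) give $\sum_{j\le k}\pi_j\ge ck$ for large $k$. R-linear convergence follows from (3.12). ∎

For superlinear convergence we use the function $\psi(B)=\operatorname{trace}B-\ln\det B$ of Byrd and Nocedal (1989), together with the condition

$$\inf_k\sum_{j\le k}\Big[\ln\delta_j+(-\theta_j)_+\,\mu_j^2\,w_j^TG_*^{-1}w_j\Big]>-\infty.\tag{3.14}$$

For $\theta_j>0$, these are the terms of condition (3.13) in AK. The additional term admits negative parameters. It plays the role of the Hessian-dependent lower bounds on $\theta_j$ in Byrd, Liu and Nocedal (1992) and in AK. Section 4 shows that (3.14) is automatic for the practical rules.

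**Theorem 3.6.** *Let Assumption 3.2, (3.1)–(3.3) and (3.14) hold, and let $\alpha_k=1$ be used whenever it satisfies the strong Wolfe conditions. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, $b_k\to1$, $h_k\to1$, and $\alpha_k=1$ for all large $k$. Moreover,*

$$\sum_k\Big(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\Big)^{l}<\infty,\qquad\|x_{k+1}-x_*\|\le\Big(\frac Ck\Big)^{k/l}\|x_1-x_*\|\tag{3.15}$$

*with $l=4$. If the partial sums of $\ln\delta_k$ are themselves bounded below, then (3.15) holds with $l=2$.*

*Proof.* We keep the variables and notation of the preceding proof. Let $\Gamma_k$ be the $k$th term in (3.14). Taking traces in (3.13) and using (3.4), we obtain

$$\psi(B_{k+1})-\psi(B_k)=-A_k-D_k-\Gamma_k+O(\varepsilon_k),\tag{3.16}$$

where

$$A=\ln r-\varphi(1-b),\qquad D=\operatorname{trace}R-(-\theta)_+\mu^2\|w\|^2.$$

By (2.4), $A\ge\nu^2(1-b)^2/8$ when $b\le1$, and $A\ge-(b-1)$ when $b>1$.

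We also have $D\ge\nu\min(1,a)\|w\|^2$. For $\theta\ge0$ this is Lemma 3.1. For $\theta<0$ it follows from

$$R=(1-\tau)(S+\theta\mu^2ww^T)+(\omega-\theta\mu^2)ww^T,$$

whose first term is positive semidefinite because $\beta>0$.

Sum (3.16), using $\psi\ge n$, (3.10) and (3.14). We find that $\psi(B_k)$ is bounded, so $\{B_k^{-1}\}$ is bounded. We also find that $\sum(b_k-1)^2<\infty$ and $\sum D_k<\infty$.

Since $\|w\|^2\le a\|B\|$ and $\|w\|$ is bounded, $\sum\|w_k\|^4<\infty$. In particular, $a_k\to0$ and $h_k=(1+a_k)/b_k\to1$.

By (3.11), $\sqrt\kappa\,w=-QB\bar s+O(\varepsilon)$. Also $E\bar s=(\kappa-1)\bar s+QB\bar s$. Hence

$$\eta_k:=\|E_k\bar s_k\|\le C\big(|b_k-1|+\|w_k\|+\varepsilon_k\big),\qquad\sum\eta_k^4<\infty.$$

Suppose now that the partial sums of $\ln\delta_k$ are bounded below. Since $D+\Gamma=\operatorname{trace}R+\ln\delta$, summing (3.16) also gives $\sum\operatorname{trace}R_k<\infty$. We then use the Frobenius norm, as in Broyden, Dennis and Moré (1973). We have $\|QEQ\|_F^2\le\|E\|_F^2-\eta^2$ and $\|R\|_F\le\operatorname{trace}R$. By (3.13) and convexity of $\|\cdot\|_F^2$,

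$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\varphi_k\eta_k^2+C(\varepsilon_k+\operatorname{trace}R_k).$$

As $b_k\to1$, we have $\mu_k/\varphi_k\to1$, so $\varphi_k\ge\nu/3$ for large $k$. Thus $\sum\eta_k^2<\infty$ in this case.

It remains to apply the argument of Dennis and Moré (1974). Let $d=-B^{-1}g$. Then $\|d\|\le C\|g\|$ and $g=-d+o(\|d\|)$. Taylor's theorem gives

$$g(x+d)=o(\|d\|),\qquad f(x+d)-f(x)=\big(\tfrac12+o(1)\big)g^Td.$$

Hence the unit step satisfies the strong Wolfe conditions for large $k$. For those $k$ we have $g_{k+1}=y_k-B_ks_k$, and so

$$\|g_{k+1}\|\le C(\eta_k+\varepsilon_k)\|g_k\|.$$

Since $\|g_k\|$ and $\|x_k-x_*\|$ are comparable, the first part of (3.15) follows, in the original variables as well. The second part follows from the inequality between the arithmetic and geometric means. ∎

## 4. Practical Scaling Rules

Let $\lambda=(n-2)/(n-1)$. The following theorem is our main result. Its hypotheses on the parameters can all be enforced by the algorithm.

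**Theorem 4.1.** *Let $\gamma_k$ and $\omega_k$ be bounded away from zero, and suppose that*

$$\theta_k\ge0,\qquad(n-2)\,\theta_k\mu_k^2\le(n-1)\,\omega_k,\tag{4.1}$$

$$\tau_k=\frac{\chi_k}{(1+\theta_k\mu_k^2a_k)^{1/(n-1)}},\qquad\min(1,\rho_k,\rho_k/\gamma_k)\le\chi_k\le1.\tag{4.2}$$

*Under Assumption 3.2(a), the conclusions of Theorem 3.4 hold. Under the whole of Assumption 3.2, those of Theorem 3.5 hold. If, in addition, the unit step is used whenever it satisfies the strong Wolfe conditions, then all conclusions of Theorem 3.6 hold with $l=2$.*

*Proof.* Condition (3.1) is clear. For (3.2), note that $\tau\beta\le\beta^\lambda$. If $n=2$, then $\tau\beta\le1$, which is sufficient.

If $n\ge3$, then (4.1) gives $\beta\le1+\omega a/\lambda$. The function $H(t)=1+t-(1+t/\lambda)^\lambda$ satisfies $H(0)=0$ and, for $t\ge0$,

$$H'(t)\ge1-(1+t)^{\lambda-1}\ge(1-\lambda)\frac t{1+t}\ge\frac{1-\lambda}2\min(1,t).$$

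Hence $H(t)\ge(1-\lambda)\,t\min(1,t)/4$, and

$$1+\omega a-\tau\beta\ge H(\omega a)\ge\frac{\omega^2}{4(n-1)}\,a\min(1,a).$$

This proves (3.2).

For (3.3), we have $\delta=\chi^{n-1}$ and $\chi\ge\min(1,1/(4b))$. If $b\le1/4$, then $\delta=1$, and (2.4) gives $\ln(r\delta)\ge3\omega/8$. If $b>1/4$, then

$$\ln(r\delta)\ge-n\ln(4b)\ge-4n\sqrt b.$$

In both cases (3.3) holds for a sufficiently small $\nu$.

Theorems 3.4 and 3.5 therefore apply. Finally,

$$0\ge\ln\delta_k\ge-(n-1)\big[(b_k-1)_++|\gamma_k-1|\big],$$

and the right-hand side is summable by (3.10). Thus Theorem 3.6 applies with $l=2$. ∎

For $\theta_k\in[0,1]$, Theorem 4.1 covers rules (1.8) and (3.15) of AK, and their rule (3.17) when there is no damping. It does so without a floor on $\tau_k$ and without switching off the scaling for small $\rho_k$.

The damping factor need not tend to one. For any bounded sequence $\theta_k\ge0$, one may choose $\varphi_k$ so that $\mu_k=1/\max(1,\theta_k)$. Then $\theta_k\mu_k^2\le\mu_k\le\omega_k$, and the theorem applies.

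The choice $\chi_k=\min(1,\rho_k)$ also yields explicit constants, with no Hölder condition.

**Theorem 4.2.** *Let Assumption 3.2(a) hold, let $\widehat y_k=y_k$, and use (4.2) with $\chi_k=\min(1,\rho_k)$. Suppose that $\theta_k\ge0$ and $\lambda\theta_k\le(1-c_0)^2$ for some $c_0\in(0,1]$. If*

$$k\ge\max\Big\{\frac{c_0\operatorname{trace}B_1}M,\ 2n\ln\frac{4M}{c_0(\det B_1)^{1/n}}\Big\},$$

*then*

$$\min_{j\le k}\|g_j\|^2\le\frac{8n^2M(f_1-f_*)}{\sigma c_0^2k}.$$

*If also $G\succeq mI$ on $\Omega$, then for the same $k$,*

$$f_{k+1}-f_*\le\exp\Big(-\frac{\sigma c_0^2m}{4n^2M}\,k\Big)(f_1-f_*).$$

*Proof.* In the coordinates of Lemma 3.1, the inequality $\beta^\lambda\le1+\lambda\theta a$ shows that

$$\beta^{-1/(n-1)}(S+\theta ww^T)\preceq S+\lambda\theta ww^T.$$

From $\|w\|\le\sqrt X+\sqrt{bY}$ and Cauchy's inequality,

$$(1-c_0)^2\|w\|^2\le(1-c_0)X+(1-c_0)^2bY/c_0.$$

Now $\chi\le1$, $\chi b\le1$, $X\le T$ and $Y\le M$. Therefore

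$$T_{k+1}\le\chi(T-c_0X)+\frac{(1-c_0)^2}{c_0}M+M\le T-c_0X+\frac M{c_0}.$$

For the stated $k$, it follows that $T_{k+1}\le2kM/c_0$ and $\sum_{j\le k}X_j\le2kM/c_0^2$. Hence

$$\ln\frac{\det B_{k+1}}{\det B_1}\le n\ln\frac k{2n}+n\ln\frac{4M}{c_0(\det B_1)^{1/n}}\le k.$$

On the other hand,

$$\ln(r\delta)=-\ln b-(n-1)(\ln b)_+\ge2-2n\sqrt b.$$

By (3.4), $\sum_{j\le k}\sqrt{b_j}\ge k/(2n)$. Then (3.9) gives $\sum_{j\le k}\pi_j\ge c_0^2k/(8n^2M)$. Both claims follow from (3.6), the second with the help of $\|g_j\|^2\ge2m(f_j-f_*)$. ∎

For $\theta_k=1$ we may take $c_0=1/(2n-2)$. After the initial phase, this scaled DFP method reduces $f_1-f_*$ by a factor $\epsilon$ in $O(n^4(M/m)\ln(1/\epsilon))$ iterations. On the same class of functions, unscaled DFP need not converge at all (Liu et al., 2026).

## 5. Counterexamples

Throughout this section $f(x)=\frac12\|x\|^2$, so $g_k=x_k$ and $z_k=y_k=s_k$. If $g_{k+1}^Ts_k=\ell\,g_k^Ts_k$, then

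$$f_k-f_{k+1}=-\tfrac12(1+\ell)\,g_k^Ts_k.$$

Thus the strong Wolfe conditions hold whenever $0\le\ell\le\sigma_1$.

The first example uses a two-variable recurrence, in the spirit of Powell (1986).

**Theorem 5.1.** *Let $n\ge3$, $\widehat y_k=y_k$, $\theta_k=\theta$ and $\tau_k=(1+\theta a_k)^{-1/(n-1)}$. In each of the following cases there is a run of Algorithm 3.1 that satisfies the strong Wolfe conditions and has $\inf\|g_k\|>0$:*

(i) *$\theta>(\sigma_1^{-1/\lambda}-1)/(\sigma_1^{-1}-1)$, with suitable steplengths;*

(ii) *$\theta>2^{1/\lambda}-1$ and $\sigma_1\ge1/2$, with $\alpha_k=1$ for all $k$.*

*Proof.* Take $B_1=\operatorname{diag}(1,\Lambda_1,1,\dots,1)$ with $\Lambda_1$ large, and take $x_1$ in the plane of the first two coordinates. This plane contains all iterates and is invariant under every $B_k$. Since $B_{k+1}s_k=s_k$, the restriction of $B_k$ to the plane has eigenvalues $1$ and $\Lambda_k$, say.

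Let $(v_1,v_2)$ be the coordinates of $x_k$ in the corresponding orthonormal eigenbasis, and put $\xi=v_2^2/(\Lambda v_1^2)$. The step is parallel to $(v_1,v_2/\Lambda)$, so

$$b=\frac{1+\xi}{1+\xi/\Lambda},\qquad a=\frac{\xi(1-1/\Lambda)^2}{(1+\xi/\Lambda)^2}.$$

Applying (3.4) within the plane gives

$$\Lambda_{k+1}=F(\xi,\Lambda)\,\Lambda,\qquad F(\xi,\Lambda)=(1+\theta a)^\lambda/b.$$

As $\Lambda\to\infty$, $F$ tends to $F_\infty(\xi)=(1+\theta\xi)^\lambda/(1+\xi)$, uniformly for bounded $\xi$.

The steplength $\alpha=(1-\ell)b$ gives $g_{k+1}^Ts_k=\ell g_k^Ts_k$. Resolving $x_{k+1}$ along and across $s_k$, we find that its new coordinates satisfy

$$v_{1,k+1}^2=\frac{\ell^2(1+\xi)^2}{1+\xi/\Lambda}v_1^2,\qquad v_{2,k+1}^2=\frac{(1-1/\Lambda)^2}{1+\xi/\Lambda}v_2^2.$$

Hence

$$\xi_{k+1}=\frac{\xi(1-1/\Lambda)^2}{\ell^2(1+\xi)^2F(\xi,\Lambda)}.\tag{5.1}$$

Suppose that $\xi_k$ stays in a compact interval on which $F_\infty>1$. For large $\Lambda_1$, the numbers $\Lambda_k$ then grow geometrically. Each step multiplies $v_2^2$ by a positive factor $1-O(1/\Lambda_k)$, so $v_2^2$ has a positive limit and $\inf\|g_k\|>0$. It remains to arrange this with admissible steps.

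In case (i), take $\xi_1=1/\sigma_1-1$. The hypothesis says that $F_\infty(\xi_1)>1$. The choice

$$\ell=\frac{1-1/\Lambda}{(1+\xi)\sqrt{F(\xi,\Lambda)}}<\sigma_1$$

keeps $\xi_k=\xi_1$ for all $k$.

In case (ii), the unit step gives $\ell=\xi(1-1/\Lambda)/(1+\xi)$, and (5.1) becomes $\xi_{k+1}=1/(\xi F(\xi,\Lambda))$. The limiting map

$$\Phi(\xi)=\frac{1+\xi}{\xi(1+\theta\xi)^\lambda}$$

decreases strictly from $\infty$ to $0$, and $\Phi(1)<1$ by hypothesis. Its fixed point therefore satisfies $\xi_*<1$ and $F_\infty(\xi_*)=\xi_*^{-2}>1$.

The map $\Phi\circ\Phi$ is analytic. It is not the identity, because it is asymptotic to $(\xi/\theta)^\lambda$ as $\xi\to0$. We can thus choose $\xi_-<\xi_*$, as close to $\xi_*$ as we wish, with $\Phi(\Phi(\xi_-))\ne\xi_-$. We take it so close that $\xi<1$ and $F_\infty>1$ on the interval $J=[\xi_-,\xi_+]$ constructed below. Then $\ell<1/2$ on $J$.

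If $\Phi(\Phi(\xi_-))>\xi_-$, take $\xi_+$ slightly larger than $\Phi(\xi_-)$. Then $\Phi$ maps $J$ into its interior. The exact map does the same for all large $\Lambda$, so any $\xi_1\in J$ will do.

Otherwise, take $\xi_+$ slightly smaller than $\Phi(\xi_-)$. For all large $\Lambda$, the exact map sends the endpoints of $J$ to opposite sides of $J$. Fix a large $\Lambda_1$ and regard $\xi_k$ as a continuous function of $\xi_1$. By induction and the intermediate value theorem, there are nested compact intervals $J=J_1\supset J_2\supset\cdots$ such that $\xi_k$ maps $J_k$ onto $J$. Any $\xi_1$ in their intersection gives the required run. ∎

As $\sigma_1\to1$, the bound in (i) tends to $1/\lambda$. Together with Theorem 4.1, this shows that **for $n\ge3$, $\chi_k=1$ and fixed $\theta\ge0$, the undamped method converges for all Wolfe constants, all Wolfe steps and all functions satisfying Assumption 3.2 if and only if $\theta\le(n-1)/(n-2)$.**

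Since $2^{1/\lambda}-1\le1+2/(n-2)$, part (ii) shows that trying the unit step first can at most double the admissible excess of $\theta$ over one when $\sigma_1\ge1/2$. For $\chi_k=\min(1,\rho_k)$, the function $F$ is replaced by $F/b$. The proof of (i) then gives failure for $\theta>2/\lambda$ and $\sigma_1$ close to one.

The second example shows that $\omega_k$ in (3.2) cannot be increased by any fixed amount. As in Dai (2002), we prescribe the iterates first.

**Theorem 5.2.** *Let $n=2$, $\tau_k=1$, $\varphi\in(0,1)$, $\sigma_1>1-\varphi/2$ and $\epsilon>0$. There is a run of Algorithm 3.1 with unit steps satisfying the strong Wolfe conditions such that*

$$\varphi_k\to\varphi,\qquad0<\theta_k\mu_k^2\le\omega_k+\epsilon,$$

*and $x_k$ converges to a nonstationary point.*

*Proof.* Put $c=1-\varphi$. Take $\kappa<1$ close to one, and define

$$W=\frac{\kappa^2(1-c)}{1-c\kappa^2}\in(0,1),\qquad x_k=\Big(\kappa^k,\ 1-\frac{W\kappa^{2k}}{1+\kappa}\Big)^T.$$

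The run will start at a large index. We have $x_k\to(0,1)^T$ and

$$s_k=(1-\kappa)\kappa^k(-1,W\kappa^k)^T,\qquad x_{k+j}^Ts_k=(1-\kappa)\kappa^{2k}\big(W-\kappa^j+o(1)\big).$$

Hence

$$c_k:=\frac{x_{k+2}^Ts_k}{x_{k+1}^Ts_{k+1}}\to\frac{\kappa^2-W}{\kappa^2(1-W)}=c.$$

Set $\varphi_k=1-c_k$, and define $B_{k+1}$ by

$$B_{k+1}s_k=s_k-c_kx_{k+1},\qquad B_{k+1}s_{k+1}=-x_{k+1}.$$

The definition of $c_k$ is exactly the condition for $B_{k+1}$ to be symmetric. The second equation gives unit steps. The first then reads $B_{k+1}s_k=\widehat y_k$, with $\widehat y_k$ given by (2.3).

For large $k$ we have $s_k^TB_ks_k=-x_k^Ts_k>0$, and

$$\det B_{k+1}=-\frac{\det[s_k,x_{k+1}]}{\det[s_k,s_{k+1}]}=\frac{1+o(1)}{(1-\kappa)^2W\kappa^{2k+1}}.$$

Thus $B_k$ is positive definite. By the Cayley–Hamilton theorem, $a=(\|Bs\|^2/\|s\|^2-b^2)/\det B$. It follows that

$$\rho_k\to\frac{1-\kappa}{1-W}=\frac{1-c\kappa^2}{1+\kappa},\qquad a_k\to\frac W\kappa.$$

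In particular, $w_k\ne0$. Two symmetric $2\times2$ matrices that map $s_k$ to $\widehat y_k$ differ by a multiple of $w_kw_k^T$. Hence $B_{k+1}$ is given by (1.4) with $\tau_k=1$ and some $\theta_k$. By (3.4),

$$r_k(1+\theta_k\mu_k^2a_k)\to\kappa^{-2}.$$

Now let $\kappa\to1$. The limits of $a_k$, $\rho_k$ and $r_k$ tend to $1$, $\varphi/2$ and $(1+c^2)/2$, respectively. The limits of $\theta_k\mu_k^2$ and of $\omega_k=1-c_k^2/r_k$ therefore both tend to $(1-c^2)/(1+c^2)$. Finally, the limit of $\ell=1-\rho_k$ tends to $1-\varphi/2<\sigma_1$. It suffices to take $\kappa$ close enough to one. ∎

For $\varphi=1/2$ and $\sigma_1=0.9$, this run has $\tau_k=1$, $\varphi_k\approx1/2$ and $\theta_k\mu_k^2\approx3/5$. It satisfies all hypotheses of Theorem 3.4 of AK, including the relaxed bound $\theta_k\mu_k^2\tau_k\le1-\nu_3$ in their condition (3.12), but it does not converge to the minimizer. For damped updates, that bound has to be replaced by one involving $\omega_k$, such as (3.2). Their condition (1.7) above is not affected.

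## 6. Conclusion

For uniformly convex functions with a Hessian that is Hölder continuous at the solution, the summability condition (1.8) follows from the structure of the update and need not be assumed. With the unit step tried first, the practical scaling rules therefore converge globally and superlinearly on the whole convex class, including DFP, and up to $\theta=(n-1)/(n-2)$. With suitable damping, the same is true for any bounded nonnegative updating parameters.

The threshold is exact for $\chi_k=1$ and arbitrary Wolfe constants and steps. We have only bracketed it in two related settings. For $\chi_k=\min(1,\rho_k)$, it lies between $(n-1)/(n-2)$ and twice that value. For $\chi_k=1$, $\sigma_1\ge1/2$ and line searches that try the unit step first, it lies between $1+1/(n-2)$ and $1+2/(n-2)$. It would be of interest to close these two gaps and to improve the dependence on $n$ in Theorem 4.2.
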